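# Architectural Universality of Global Optimization: Wide Networks Fit Whatever Their Architecture Can Express

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Littwin (2021) proved that wide networks of any architecture train by kernel gradient descent. Their theorem does not say whether training succeeds, because the kernel may be singular or badly conditioned. We prove that, for architectures built from matrix multiplications and coordinatewise nonlinearities, SGD on a wide network does as well as any given network of the same architecture, whatever its width and weights. We assume nothing about the spectrum of the kernel or the separation of the data. For ReLU networks of fixed depth with biases, arbitrary weight sharing and sum pooling, the width and number of steps are polynomial in the size of the problem, the norm of the competitor and the inverse accuracy. The main tool is a trace formula that bounds the values of a function on Gaussian space by its $L^2$ norm, with no dependence on dimension. We also show that the conclusion can fail once an architecture averages across its width.

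## 1 Introduction

The explanation of neural network optimization through the Neural Tangent Kernel (NTK) of Jacot et al. (2018) has three parts.

- *NTKinit.* At initialization, the tangent kernel converges to a deterministic kernel $\mathring{\mathcal K}$ as the width grows.
- *NTKtrain.* A wide network follows kernel gradient descent with $\mathring{\mathcal K}$.
- *NTKfit.* These dynamics approach the smallest loss that the architecture can attain.

Yang (2020a) and Yang and Littwin (2021) showed that the first two are *architecturally universal*: they hold for every network expressible as a Tensor Program. The third is usually replaced by the assumption that $\mathring{\mathcal K}$ is positive definite on the data. That assumption is then checked one architecture at a time, and the least eigenvalue enters the running time.

With weight sharing and pooling, the assumption is often false. A graph network gives equal outputs on graphs that the Weisfeiler–Leman test cannot distinguish. A convolutional network with sum pooling obeys linear relations among images made of the same patches. The proper benchmark is therefore the best network of the same architecture. The infinite-width limit might lose some of these networks, or make them exponentially slow to reach.

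**Our Contribution.** We prove NTKfit for programs made of matrix multiplications and coordinatewise nonlinearities, with arbitrary weight sharing.

1. SGD on a wide network comes within any $\epsilon$ of any network of the same architecture, on any data sequence (Theorem 5.3). The nonlinearities may be nonsmooth, like ReLU and max pooling.
2. On every finite dataset, the range of $\mathring{\mathcal K}$ is exactly the set of labelings the architecture can express (Corollary 5.5). So the usual positivity assumption holds if and only if the architecture can fit all labelings.
3. At fixed depth, the number of steps is *polynomial* when the nonlinearities are sums of homogeneous gates of bounded arity. For ReLU networks with biases, the width is polynomial too. Other activations are covered, after a polynomial rescaling of each layer, if no matrix is shared across depths.

The third result contrasts with training at a prescribed width, which is NP-hard (Blum and Rivest, 1992; Goel et al., 2021). Appendix A shows that the restrictions on averaging, arity and homogeneity cannot simply be dropped.

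## 2 Background

Kernel gradient descent competes with a function $h$ after a number of steps polynomial in the norm of $h$ in the reproducing kernel Hilbert space (RKHS). Let $\Sigma$ be the part of $\mathring{\mathcal K}$ contributed by the readout layer, known as the NNGP kernel, and let $\mathcal H$ be its RKHS. Since $\Sigma\preceq\mathring{\mathcal K}$, a function in $\mathcal H$ lies in the RKHS of $\mathring{\mathcal K}$ with no larger norm.

NTKfit is thus mainly a question of approximation. Given a finite network $f^*$ with arbitrary weights, is there an $h\in\mathcal H$ close to $f^*$, and how large is its norm?

**Previous Approaches vs Ours.** Existing proofs typically compute the kernel of a given architecture and bound its least eigenvalue using a separation condition on the inputs. We never compute the kernel. We represent each neuron of $f^*$ as a linear functional on the probability space of the infinite-width limit. One functional serves every place where that neuron's weights are used, so weight sharing needs no separate treatment.

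**Setup and Notations.** The width is $n$ and the trainable parameters are $\theta$. A star marks the weights and vectors of the competitor $f^*$. We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Constants $C,c>0$ may change from line to line. They depend only on the depth $L$, the growth exponent $q$, the gates and the data dimension $k$, all defined below.

## 3 Motivating Examples

**Key Idea.** At infinite width a typical neuron is a Gaussian vector $z$, and its activations are functions $F(z)$. A neuron of $f^*$ is a particular point $u$ in the same space. We look for a random variable $\Lambda$ of small $L^2$ norm such that
$$\mathbb E[\Lambda F(z)]\approx F(u)\quad\text{for every activation }F\text{ at once.}\tag{1}$$

### 3.1 1 Hidden Layer

Consider a convolutional layer with sum pooling. On an image with patches $\xi^1,\xi^2,\dots\in\mathbb R^m$, the neuron $z$ outputs $\sum_j\mathrm{relu}(z\cdot\xi^j)$. Suppose the dataset has $P$ patches in all. We want (1) for the $P$ functions $F(z)=\mathrm{relu}(z\cdot\xi^j)$.

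The normalized indicator of a small ball around $u$ satisfies (1). This suffices for the qualitative results, but its norm is exponential in $m$. Approximating by polynomials of degree $N$ and using their reproducing kernel costs about $m^{N/4}$, and $N$ grows like a power of $1/\epsilon$. The next lemma avoids both costs.

**Lemma 3.1 (Trace formula).** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. For $F\in L^2(\gamma)$, let $H_F$ be the integral operator on $L^2(\gamma)$ with kernel $F((z+z')/\sqrt2)$. For $u\in\mathbb R^m$, put $\mu=u/\sqrt2$ and*
$$(\mathsf R_uG)(z)=G(2\mu-z)\,e^{\mu\cdot z-|\mu|^2}.$$
*Then $\|H_F\|_{\rm HS}=\|F\|_2$, the operator $\mathsf R_u$ is an isometry of $L^2(\gamma)$, and every polynomial $p$ satisfies*
$$p(u)=e^{|u|^2/4}\operatorname{tr}(\mathsf R_uH_p),\qquad |p(u)|\le e^{|u|^2/4}\sqrt{\operatorname{rank}H_p}\;\|p\|_2.\tag{2}$$

*Proof.* If $z,z'$ are independent with law $\gamma$, then $(z+z')/\sqrt2$ has law $\gamma$. This gives the Hilbert–Schmidt norm. The measure $e^{2\mu\cdot z-2|\mu|^2}\gamma(dz)$ is $\mathcal N(2\mu,I)$, under which $2\mu-z$ has law $\gamma$. This gives the isometry.

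The operator $H_p$ has finite rank. The kernel of $\mathsf R_uH_p$ on the diagonal is $p(u)e^{\mu\cdot z-|\mu|^2}$, which integrates to $p(u)e^{-|u|^2/4}$. Finally, the trace norm is at most the square root of the rank times the Hilbert–Schmidt norm. ∎

If $p$ has degree at most $N$ and depends on $r$ linear forms, then so does every function in the range of $H_p$. Hence $\operatorname{rank}H_p\le(N+1)^r$. A sum of $P$ such polynomials has rank at most $P(N+1)^r$. The cost in (2) is therefore polynomial in $P$ and $N$, and independent of $m$. For ReLU we can also remove the factor $e^{|u|^2/4}$, by shrinking $u$ and using homogeneity.

### 3.2 2 Hidden Layers

Now let a second layer compute $Wx$. Write $Z^x$ and $Z^{Wx}$ for the limiting coordinates of $x$ and $Wx$. Suppose $\Lambda_j$ represents neuron $j$ of the first layer of $f^*$, so that $\mathbb E[\Lambda_jZ^x]\approx x_j^*$.

The map $\hat W:Z^x\mapsto Z^{Wx}$ is an isometry into a space of Gaussian variables. Therefore
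$$(W^*x^*)_i\approx\mathbb E[u_iZ^{Wx}],\qquad u_i=\hat W\Big(\sum_jW^*_{ij}\Lambda_j\Big).$$
So neuron $i$ of the second layer is again a point $u_i$ of a Gaussian space, and Section 3.1 applies to it.

**Summary.** A nonlinearity turns points into functionals, and a matrix multiplication turns functionals into points. The formula for $u_i$ does not depend on $x$, so it serves all uses of $W$.

## 4 Tensor Programs

We use the reduced form of programs from Yang and Littwin (2021), and let the nonlinearities depend on the input.

**Definition 4.1.** Let $\mathcal X$ be a compact metric space of inputs. A *Netsor program* has finitely many vector parameters $b\in\mathbb R^n$ and matrix parameters $W\in\mathbb R^{n\times n}$. The vector parameters are *G-vars*. Further vectors are generated by two instructions.

- *Nonlin.* From G-vars $g^1,g^2,\dots$, form the *X-var* $x=\psi(g^1,g^2,\dots;\xi)$, applying $\psi$ coordinatewise.
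- *MatMul.* From an X-var $x$, form the G-var $Wx$.

A *Netsor⊤ program* may also form $W^\top x$. The *depth* of a vector is the largest number of MatMuls on a path ending at it. The network is $f(\xi)=V^\top x^{\rm out}(\xi)$ for a chosen X-var $x^{\rm out}$.

An input layer $U\xi$ is a linear combination of the columns of $U$, which count as vector parameters. Graphs and sequences of varying size enter through input-dependent coefficients. The definition covers convolutional, recurrent, residual and graph networks, as well as batch normalization. It also covers attention and group normalization when the number of heads or groups grows and their size stays fixed.

**Expressible Functions.** Let $\mathcal F$ be the set of functions on $\mathcal X$ computed by the program, over all widths and all weights. It is a linear space, because two networks can be placed side by side using block diagonal matrices.

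A network has *norm at most $B$* if the entries of its vector parameters, the $\ell^1$ norms of the rows of its matrices, and the $\ell^1$ norm of $V$ are all at most $B$. Its width is unrestricted. A network of polynomial width with polynomially bounded entries has polynomial norm.

**The Large $n$ Limit.** Draw vector entries from $\mathcal N(0,1)$ and matrix entries from $\mathcal N(0,1/n)$. The coordinates of each vector $y$, on each input, are then described by a random variable $Z^y$ (Yang, 2019). For a Netsor program these variables are defined as follows.

- The $Z^b$ are independent standard Gaussians.
- $Z^{\psi(g^1,g^2,\dots;\xi)}=\psi(Z^{g^1},Z^{g^2},\dots;\xi)$.
- For each $W$, the $Z^{Wx}$ form a centered Gaussian family with $\mathbb E[Z^{Wx}Z^{Wx'}]=\mathbb E[Z^xZ^{x'}]$. These families are independent of each other and of the $Z^b$.

Let $\mathcal G$ be the closed span of the $Z^g$ over all G-vars and inputs. Extend $Z^x\mapsto Z^{Wx}$ isometrically to the closed span of its arguments, and by zero on the orthogonal complement. This gives a contraction $\hat W:L^2\to\mathcal G$ with
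$$\mathbb E[\hat W(\Lambda)Z^{Wx}]=\mathbb E[\Lambda Z^x].\tag{3}$$
The variable $\hat W(\Lambda)$ is uncorrelated with every G-var not produced by $W$.

Finally, $\Sigma(\xi,\xi')=\mathbb E[Z^{x^{\rm out}(\xi)}Z^{x^{\rm out}(\xi')}]$. The space $\mathcal H$ consists of the functions $h(\xi)=\mathbb E[\Lambda Z^{x^{\rm out}(\xi)}]$, and $\|h\|_{\mathcal H}$ is the least possible $\|\Lambda\|_2$.

## 5 Universality of Global Optimization

**Setup 5.1 (Piecewise smooth network in NTK parametrization).** Fix $P\ge2$ and an integer $q\ge1$. Call a function $\varphi$ *regular* if
$$|\varphi(0)|\le P,\qquad|\varphi(z)-\varphi(z')|\le P(1+|z|+|z'|)^q\,|z-z'|.$$
The program has at most $P$ vectors, of depth at most $L$. Each $\psi$ is continuous in $(z,\xi)$ and regular in $z$.

For each $\xi$, the function $\psi(\cdot;\xi)$ comes with at most $P$ regular polynomials, called its *kinks*. Where the kinks have a given pattern $\pi$ of signs in $\{-,0,+\}$, it agrees with a globally defined $C^1$ function $\psi_\pi$ whose gradient is regular. Backpropagation uses $\psi':=\nabla\psi_\pi$ there, and $\nabla f$ denotes its result.

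We set $W=w/\sqrt n$ and $V=v/\sqrt n$. All entries of $w$, $v$ and the vector parameters start iid $\mathcal N(0,1)$, and all are trained.

The polynomial bounds need more structure.

**Setup 5.2 (Gated program).** Fix a finite set of *gates* $\phi:\mathbb R^r\to\mathbb R$, each regular and piecewise smooth as above. Consider a Netsor program with at most $P$ vectors and depth at most $L$, whose nonlinearities have the form
$$\psi(z;\xi)=\sum_{j\le P}c_j(\xi)\,\phi_j\big(A_j(\xi)z\big),\qquad|c_j|,\|A_j\|\le P,$$
with $c_j,A_j$ continuous. Suppose the data have *dimension $k$*: for each $\delta\in(0,1]$, the set $\mathcal X$ splits into at most $P\delta^{-k}$ classes, on each of which every $c_j$ and $A_j$ varies by at most $\delta$. Assume one of the following.

- **(H)** Each gate is positively homogeneous of some integer degree $\ge0$.
- **(M)** The gates are arbitrary, and all products $Wx$ with a given $W$ have the same depth. Each G-var of depth $\ell$ is multiplied by a constant $s_\ell$.

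Under (M), the theorems below assert that suitable constants $1\le s_\ell\le(PB/\epsilon)^C$ exist, determined by $P$, $B$, $\epsilon$ and the fixed quantities. The multipliers do not change $\mathcal F$, and $P,B$ refer to the program without them.

**Any dataset of at most $P$ examples has $k=0$, whatever its ambient dimension.** Homogeneous gates include constants, the identity, ReLU, leaky ReLU, maxima over windows of fixed size, and products such as $z_1\,\mathrm{relu}(z_2)$. A gated program satisfies Setup 5.1 with a polynomially larger $P$.

We train for $T$ steps with learning rate $T^{-1/2}$. The loss $\mathcal L_t(f)$ at step $t$ is an average, over a finite batch of inputs $\xi$, of convex 1-Lipschitz functions of $f(\xi)$. Batches and losses are arbitrary but fixed before initialization. Let $D$ be the number of distinct inputs used. Let $\sigma$ be the least nonzero value of $\|\kappa(Z)\|_2$ over the kinks $\kappa$ on these inputs, capped at $1$. If the only kinks are those of ReLUs whose arguments include a bias, then $\sigma=1$.

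**Theorem 5.3 (NTKfit is Architecturally Universal).** *Consider a Netsor program as in Setup 5.1. Let $f^*\in\mathcal F$ and $\epsilon\in(0,\frac12)$. There is a $T_0$ such that, for every $T\ge T_0$, every sequence of batches and losses, and every width $n\ge(PDT/\sigma)^C$, with probability at least $1-\epsilon$,*
$$\frac1T\sum_{t<T}\mathcal L_t(f_t)\le\frac1T\sum_{t<T}\mathcal L_t(f^*)+\epsilon.$$
*In Setup 5.2, one can take $T_0=(PB/\epsilon)^C$ for every $f^*$ of norm at most $B$, where $B\ge1$.*

For example, take a ReLU architecture of fixed depth with biases, any dataset, and full batches. The best iterate has training loss within $\epsilon$ of the optimum over all networks of norm at most $B$. The whole run takes $(PB/\epsilon)^C$ arithmetic operations.

The theorem rests on an approximation result.

**Theorem 5.4.** *Let $f^*\in\mathcal F$ and $\epsilon\in(0,\frac12)$.*

1. *For every Netsor⊤ program as in Setup 5.1, there is an $h\in\mathcal H$ with $\sup_{\mathcal X}|h-f^*|\le\epsilon$.*
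2. *In Setup 5.2, if $f^*$ has norm at most $B$, where $B\ge1$, one can take $\|h\|_{\mathcal H}\le(PB/\epsilon)^C$.*

**Corollary 5.5.** *For every Netsor⊤ program as in Setup 5.1 and every finite $\mathcal S\subset\mathcal X$,*
$$\operatorname{range}\mathring{\mathcal K}|_{\mathcal S}=\operatorname{range}\Sigma|_{\mathcal S}=\mathcal F|_{\mathcal S}.$$
*Under (H), if every $\pm1$ labeling of $\mathcal S$ is computed by a network of norm at most $B$, where $B\ge1$, then $\lambda_{\min}(\mathring{\mathcal K}|_{\mathcal S})\ge(PB)^{-C}$.*

**Extension.** If the readout is initialized at zero, the width bound holds without $\sigma$ (Remark C.4). This matters for max pooling, where $\sigma$ depends on the data.

A program may also average across the width, as full layer normalization does. It then has the same variables $Z^y$ as the program in which those averages are frozen at their limits. On finite input sets, part 1 of Theorem 5.4 applies to the frozen program, which can be strictly less expressive (Appendix A.2).

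### 5.1 Proof Sketch

We alternate the two steps of Section 3 along the depth. Conditioning on a small ball gives part 1 of Theorem 5.4. The trace formula gives part 2, with a polynomial loss at each depth.

Next we show that the gradient is almost constant on a large ball around the initialization. The difficulty is a kink that vanishes identically at infinite width, such as a tie in a pooling window. The first step shows that such a kink vanishes for *all* weights, so training cannot cross it. Every other kink is crossed by few neurons.

Finally, we realize $h$ by a change of the readout and apply the regret bound for online gradient descent.

## 6 Related Works

NTKinit and NTKtrain for general architectures are due to Yang (2020a) and Yang and Littwin (2021). Agazzi et al. (2026) and Mosig García (2026) give rates for the forward pass and for training. These works identify the limit, but do not compare it with the best finite network. The closest statement there to Corollary 5.5 is the rank stability theorem of Yang (2020b): linear relations in the limit hold exactly in large *random* instances. We need them for all weights, and in a quantitative form.

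For multilayer perceptrons, positivity of the NTK was proved by Jacot et al. (2018) and Carvalho et al. (2024). Eigenvalue bounds under separation appear in Oymak and Soltanolkotabi (2020) and Karhadkar et al. (2024). Panigrahi et al. (2020) showed that conditioning differs sharply between kinked and smooth activations.

Du et al. (2019) and Allen-Zhu et al. (2019) prove global convergence for specific deep architectures under eigenvalue or separation assumptions. The bounds of Allen-Zhu et al. are polynomial in depth, and ours are not. Kawaguchi and Sun (2021) derive convergence of a modified training algorithm from an expressivity condition at finite width.

Daniely (2017) showed that SGD competes with functions of small norm in $\mathcal H$. Zhang et al. (2016) embed networks with special activations into a purpose-built kernel space, layer by layer, and our induction has a similar shape. Yehudai and Shamir (2019) showed that random features cannot efficiently approximate one ReLU neuron on high-dimensional Gaussian data. This is consistent with our exponent depending on $k$.

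Several tools are borrowed. Lemma 3.1 adapts the formula for a Wigner function as the expectation of a displaced parity operator (Grossmann, 1976; Royer, 1977). Appendix C uses Gaussian conditioning (Bolthausen, 2014) and the usual count of sign changes. Appendix D follows the online argument of Zinkevich (2003), as applied to wide networks by Cao and Gu (2019).

## 7 Conclusion

For programs that do not average across the width, the kernel limit keeps every function the architecture can express, and SGD competes with each of them. For gated programs of fixed depth, the loss in efficiency is polynomial. An explicit construction of weights therefore yields a training guarantee.

The exponent given by our proof grows at least exponentially with depth, and we do not know its correct growth. We also leave open whether polynomial bounds hold for softmax attention over long sequences, whose arity is unbounded.

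## References

- Agazzi, A., Mosig García, E., and Trevisan, D. Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290, 2026.
- Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Blum, A. and Rivest, R. Training a 3-node neural network is NP-complete. *Neural Networks*, 5, 1992.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.
- Cao, Y. and Gu, Q. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.
- Carvalho, L., Costa, J. L., Mourão, J., and Oliveira, G. The positivity of the neural tangent kernel. arXiv:2404.12928, 2024.
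- Daniely, A. SGD learns the conjugate kernel class of the network. NeurIPS, 2017.
- Du, S., Lee, J., Li, H., Wang, L., and Zhai, X. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- Goel, S., Klivans, A., Manurangsi, P., and Reichman, D. Tight hardness results for training depth-2 ReLU networks. ITCS, 2021.
- Grossmann, A. Parity operator and quantization of δ-functions. *Comm. Math. Phys.*, 48, 1976.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- Karhadkar, K., Murray, M., and Montúfar, G. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. NeurIPS, 2024.
- Kawaguchi, K. and Sun, Q. A recipe for global convergence guarantee in deep neural networks. AAAI, 2021.
- Mosig García, E. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.
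- Oymak, S. and Soltanolkotabi, M. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020.
- Panigrahi, A., Shetty, A., and Goyal, N. Effect of activation functions on the training of overparametrized neural nets. ICLR, 2020.
- Royer, A. Wigner function as the expectation value of a parity operator. *Phys. Rev. A*, 15, 1977.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? ICLR, 2019.
- Yang, G. Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478, 2019.
- Yang, G. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020a.
- Yang, G. Tensor Programs III: Neural matrix laws. arXiv:2009.10685, 2020b.
- Yang, G. and Littwin, E. Tensor Programs IIb: Architectural universality of neural tangent kernel training dynamics. ICML, 2021.
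- Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
- Zhang, Y., Lee, J., and Jordan, M. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

---

**Appendix organization.** Appendix A gives an application and three counterexamples. Appendix B proves Theorem 5.4 and Corollary 5.5. Appendix C contains the finite-width estimates. Appendix D proves Theorem 5.3.

## A Additional Examples

### A.1 Graph networks

Consider $D$ graphs with at most $N$ vertices each. Start with the all-ones vector $x_i$ at each vertex $i$. Apply a fixed number of rounds, each with its own weights:
$$x_i\leftarrow\mathrm{relu}\Big(W_3\,\mathrm{relu}\Big(W_1x_i+\sum_{j\sim i}W_2x_j+b\Big)+b'\Big).$$
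Finish with one more such block, applied to the sum over all vertices. This program satisfies (H) with $k=0$, $\sigma=1$ and $P$ polynomial in $D$ and $N$.

Suppose $x_i$ is a one-hot code of the current Weisfeiler–Leman color of $i$. The next color is the integer vector $t_i=(x_i,\sum_{j\sim i}x_j)$. The indicator of $t_i=t$ is $\mathrm{relu}(1-\|t_i-t\|_{\ell^1})$, which one round can compute. At most $DN$ colors occur in each round. Hence a network of norm $O(DN)$ computes any labeling in $[-1,1]$ that depends only on the final color counts.

By Theorem 5.3, gradient descent fits every such labeling to mean absolute error $\epsilon$ in time polynomial in $D$, $N$ and $1/\epsilon$. Thus training attains in polynomial time the expressive power identified by Xu et al. (2019).

### A.2 Three restrictions

**Averaging across the width.** On a two-token input, let $e_j$ be the sum of the token embedding and the position embedding at position $j$. Put
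$$x^{\rm out}=\alpha_1e_1+\alpha_2e_2,\qquad\alpha=\operatorname{softmax}(b\cdot e_1/n,\;b\cdot e_2/n).$$
The inputs AB and BA have the same $e_1+e_2$. So $f(\mathrm{AB})-f(\mathrm{BA})$ is a difference of two terms of the form $(\alpha_1-\frac12)\,v\cdot(e_1-e_2)/\sqrt n$. At initialization, the factor $\alpha_1-\frac12$ and its gradient are $O(n^{-1/2})$ in probability. The other factor and its gradient are $O(1)$. Hence every function in the range of $\mathring{\mathcal K}$ takes equal values on AB and BA.

At width one, take $b=1$, token embeddings $1,0$ and position embeddings $1,0$. Then $(e_1,e_2)$ is $(2,0)$ on AB and $(1,1)$ on BA, and the outputs differ. So Corollary 5.5 fails for this program. If the same width-one model is widened by adding heads, it is a Netsor program and Theorem 5.3 applies.

**Unbounded arity.** Given a CNF formula, attach a vector parameter $b_j$ to each variable and set
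$$x^{\rm out}=\mathrm{relu}\big(\min_{\text{clauses}}\ \max_{\text{literals}}\ \pm b_j\big).$$
If the formula is unsatisfiable, every network outputs $0$. Otherwise a network of norm $1$ outputs $1$. Approximately minimizing $|f-1|$ is therefore NP-hard, even with unrestricted width.

**Inhomogeneous gates without multipliers.** Let $x^{\rm out}=\mathrm{relu}(b/B-1)$. A network of norm $2B$ outputs $1$. However, $\mathring{\mathcal K}=O(e^{-B^2/2})$, so any approximation within $\frac12$ has exponentially large RKHS norm.

## B Proof of the Approximation Theorem

### B.1 Evaluation at a point

**Lemma B.1.** *Let $\mathcal A\subset\mathcal G$ be totally bounded, $u\in\mathcal G$ and $\epsilon>0$. There is a $\Lambda\in L^2$ such that*
$$\big|\mathbb E[\Lambda\psi(Z)]-\psi(\mathbb E[uZ])\big|\le\epsilon$$
*for every regular $\psi$ and every vector $Z$ of at most $P$ elements of $\mathcal A$.*

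*Proof.* Choose an orthonormal family $z=(z_1,\dots,z_m)$ in $\mathcal G$ whose span is within $\delta$ of every element of $\mathcal A$. The event $E=\{|z-\mathbb E[uz]|\le\delta\}$ has positive probability. Set $\Lambda=\mathbf 1_E/\mathbb P(E)$.

Write $Y\in\mathcal A$ as $a\cdot z+Y^\perp$, where $Y^\perp$ is Gaussian, independent of $z$, and has norm at most $\delta$. On $E$,
$$|Y-\mathbb E[uY]|\le\delta\|Y\|_2+\delta\|u\|_2+|Y^\perp|.$$
So each conditional $L^p$ norm of $Z-\mathbb E[uZ]$ given $E$ is $O(\delta)$, uniformly in $Z$. Regularity of $\psi$ gives the claim for small $\delta$. ∎

**Lemma B.2.** *Let $M\ge2$ and $\epsilon\in(0,\frac12)$. Let $\mathcal A\subset L^2(\gamma)$ be a family of functions $F(z)=\phi(Az)$ on $\mathbb R^m$, where $\phi$ is a gate and $\|A\|\le M$. Suppose that for each $\delta\in(0,1]$ the family contains an $L^2$ $\delta$-net of size at most $M\delta^{-k}$.*

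*If $|u|\le1$, there is a $\Lambda$ with*
$$\|\Lambda\|_2\le(M/\epsilon)^C,\qquad|\mathbb E[\Lambda F]-F(u)|\le\epsilon\quad\text{for all }F\in\mathcal A.$$
*If the gates are homogeneous, the same holds for $|u|\le M$. The constant $C$ does not depend on $m$.*

*Proof.* **Step 1: polynomial approximation.** Let $|u|\le1$. Let $J_j$ be the orthogonal projection onto Hermite polynomials of degree $j$, and set $\mathsf S=\sum_{j\le N}\rho^jJ_j$ with $0<\rho<1$. This is a contraction of $L^2(\gamma)$.

For $F=\phi(Az)$, the polynomial $J_jF$ depends only on $Az$. By (2),
$$|J_jF(u)|\le e^{1/4}(j+1)^{r/2}\|F\|_2\le M^C(j+1)^{r/2}.$$
The same inequality shows that $\sum_j\rho^jJ_jF$ converges locally uniformly. Mehler's formula therefore holds pointwise:
$$\sum_j\rho^jJ_jF(u)=\mathbb E\,F\big(\rho u+\sqrt{1-\rho^2}\,z\big).$$
The vector $Az$ has only $r$ coordinates, so regularity of $\phi$ gives
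$$|\mathsf SF(u)-F(u)|\le M^C\sqrt{1-\rho}+M^C\sum_{j>N}\rho^j(j+1)^{r/2}.$$
Take $1-\rho=(\epsilon/M)^{C_1}$ with $C_1$ large, and $N=\lceil(1-\rho)^{-2}\rceil$. The right side is then at most $\epsilon/3$.

**Step 2: the functional.** Choose a $\delta$-net with $\delta=\epsilon(N+1)^{-r/2}/6$. For each net element $\phi(Az)$, take all polynomials in $Az$ of degree at most $N$. Let $\Pi$ be the orthogonal projection onto the span of all these polynomials. Then
$$\operatorname{rank}\Pi\le M\delta^{-k}(N+1)^r\le(M/\epsilon)^C.$$
Define a linear functional on $L^2(\gamma)$ by
$$\lambda(F)=e^{|u|^2/4}\operatorname{tr}\big(\mathsf R_u\,\Pi H_{\mathsf SF}\Pi\big).$$
By Lemma 3.1, $|\lambda(F)|\le e^{1/4}\sqrt{\operatorname{rank}\Pi}\,\|F\|_2$. Hence $\lambda(F)=\mathbb E[\Lambda F]$ for some $\Lambda$ with $\|\Lambda\|_2\le(M/\epsilon)^C$.

If $F'$ is in the net, the symmetric operator $H_{\mathsf SF'}$ has its range inside that of $\Pi$. So $\lambda(F')=\mathsf SF'(u)$ by (2).

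Now let $F\in\mathcal A$ be within $\delta$ of $F'$, and put $p=\mathsf S(F-F')$. The operator $H_p$ has rank at most $2(N+1)^r$ and Hilbert–Schmidt norm at most $\delta$. Its trace norm is thus at most $\sqrt2\,\epsilon/6$. It follows that $|\lambda(F-F')|$ and $|p(u)|$ are both at most $\epsilon/3$. Together with Step 1,
$$|\lambda(F)-F(u)|\le|\lambda(F-F')|+|p(u)|+|\mathsf SF(u)-F(u)|\le\epsilon.$$

**Step 3: homogeneous gates.** Let $|u|\le M$, and let $d\ge1$ bound the degrees of the gates. For $s\ge0$, the function $F(su)$ is a polynomial in $s$ of degree at most $d$. Lagrange interpolation gives
$$F(u)=\sum_{i=0}^d\beta_i\,F\Big(\frac{i\,u}{dM}\Big),\qquad\sum_i|\beta_i|\le M^C,$$
with coefficients that do not depend on $F$. Apply Step 2 at these $d+1$ points with accuracy $\epsilon M^{-C}$, and take the same linear combination of the resulting variables. ∎

### B.2 Induction on depth

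Consider first a Netsor program. Let $i,j$ index the neurons of $f^*$.

**Induction Hypothesis.** For every accuracy $\epsilon'>0$:

- $G(\ell)$: there are $u_i\in\mathcal G$ with $|\mathbb E[u_iZ^g]-g_i^*|\le\epsilon'$ for all $i$, all inputs and all G-vars $g$ of depth at most $\ell$.
- $X(\ell)$: there are $\Lambda_i\in L^2$ with $|\mathbb E[\Lambda_iZ^x]-x_i^*|\le\epsilon'$ for all $i$, all inputs and all X-vars $x$ of depth at most $\ell$.

**Base case.** The choice $u_i=\sum_bb_i^*Z^b$ gives $G(0)$ with no error.

**From $G(\ell)$ to $X(\ell)$.** By induction over the program, each map $\xi\mapsto Z^{y(\xi)}$ is continuous in every $L^p$ with $p<\infty$. So the $Z^g$ form a totally bounded set. Apply Lemma B.1 at $u_i$. For $x=\psi(g^1,g^2,\dots;\xi)$, it makes $\mathbb E[\Lambda_iZ^x]$ uniformly close to
$$\psi\big(\mathbb E[u_iZ^{g^1}],\mathbb E[u_iZ^{g^2}],\dots;\xi\big).$$
The entries of $g^*$ are bounded on $\mathcal X$ and $\psi$ is regular. So this value is uniformly close to $x_i^*$ once the error in $G(\ell)$ is small enough.

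**From $X(\ell)$ to $G(\ell+1)$.** Set
$$u_i=\sum_bb_i^*Z^b+\sum_W\hat W\Big(\sum_jW_{ij}^*\Lambda_j\Big).\tag{4}$$
Then $\mathbb E[u_iZ^b]=b_i^*$, and by (3),
$$\mathbb E[u_iZ^{Wx}]=\sum_jW_{ij}^*\,\mathbb E[\Lambda_jZ^x].$$
If $f^*$ has norm at most $B$, the error is at most $B$ times the error in $X(\ell)$.

Finally, apply $X(L)$ and put $\Lambda=\sum_iV_i^*\Lambda_i$. The function $h(\xi)=\mathbb E[\Lambda Z^{x^{\rm out}(\xi)}]$ proves part 1 for Netsor programs.

### B.3 Polynomial bounds

It suffices to obtain the bound on each finite subset of $\mathcal X$, with constants independent of the subset. Indeed, the sets $\{h:\|h\|_{\mathcal H}\le R,\ |h(\xi)-f^*(\xi)|\le\epsilon\}$ are weakly compact, so the finite intersection property applies.

On a finite subset, $\mathcal G$ has a finite orthonormal basis $z$. Identify $u\in\mathcal G$ with the point $\mathbb E[uz]$. Each $Z^g$ is then a linear form in $z$, whose value at $u$ is $\mathbb E[uZ^g]$.

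Induction on depth gives three bounds:

- $\|Z^g\|_2\le P^C$ for every G-var.
- The entries of all vectors of $f^*$ are at most $(PB)^C$.
- If the coefficients of two inputs differ by at most $\delta$, then corresponding variables $Z^y$ and gate terms $\phi_j(A_jZ)$ differ by at most $P^C\delta$ in $L^2$.

Thus the gate terms satisfy the hypotheses of Lemma B.2 with $M=P^C$.

**Case (H).** We repeat the induction, with the added claim that $u_i$ and $\Lambda_i$ have norm at most $(PB/\epsilon')^C$.

To get $X(\ell)$ with accuracy $\epsilon'$, use $G(\ell)$ and Lemma B.2, both with accuracy $\epsilon'(PB)^{-C}$. Take $M$ to be the larger of $P^C$ and the bound on $\|u_i\|_2$. The resulting $\Lambda_i$ have polynomial norm.

In the other step, (4) gives $\|u_i\|_2\le PB(1+\max_j\|\Lambda_j\|_2)$. There are at most $2L+1$ steps, and $\|\Lambda\|_2\le B\max_i\|\Lambda_i\|_2$. This proves the bound.

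**Case (M).** Use Lemma B.2 with one accuracy $\epsilon'=\epsilon(PB)^{-C}$ throughout. Let $\Lambda_j^{(\ell)}$ be the variables built for $X(\ell)$. Modify (4) as follows: divide the first sum by $s_0$, and for a matrix whose products have depth $\ell$, use $\Lambda_j^{(\ell-1)}$ and divide its term by $s_\ell$. When proving $G(\ell)$, keep only the terms of depth at most $\ell$.

The multiplied G-vars then take the values $g_i^*$ at $u_i$, up to the same errors as before. These errors grow by a factor at most $(PB)^C$ per depth, whatever the multipliers are.

Choose $s_0,s_1,\dots$ in turn so that the terms of each depth have total norm at most $1/(L+1)$. Then $\|u_i\|_2\le1$, and Lemma B.2 applies without homogeneity. The bound on $\|\Lambda_j^{(\ell-1)}\|_2$ is polynomial in $P$, $1/\epsilon'$ and $s_0,\dots,s_{\ell-1}$. Hence each $s_\ell$, and finally $\|\Lambda\|_2$, is at most $(PB/\epsilon)^C$.

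### B.4 $W,W^\top$ in the forward pass

Let $A$ range over the matrices and their transposes. By Yang (2020b), as restated in Appendix B of Yang and Littwin (2021), the limit variables satisfy
$$Z^{Ax}=\hat Z^{Ax}+\sum_ya_y\,Z^y.$$
The $\hat Z$ obey the Gaussian rules of Section 4, with $W$ and $W^\top$ treated as independent matrices. The sum runs over those $y$ for which $A^\top y$ is an ancestor of $x$. If $Z^x=\Phi(\hat Z)$, then $a_y$ is the expected derivative of $\Phi$ in the argument $\hat Z^{A^\top y}$. Gaussian integration by parts gives
$$\mathbb E\big[\widehat{A^\top}(\Lambda)\,Z^x\big]=\sum_ya_y\,\mathbb E[\Lambda Z^y]\qquad(\Lambda\in L^2).\tag{5}$$

For nonsmooth $\Phi$, identity (5) is the definition of $\sum_ya_yZ^y$. Coefficients are then obtained by mollifying $\Phi$ and passing to a subsequence. By induction, the $a_y$ are bounded uniformly in the input. It follows that the $\Phi$ are regular with larger constants, and that the $\hat Z$ form a totally bounded set.

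For $g=Ax$, put $\hat g^*=g^*-\sum_ya_yy^*$. Then $x^*=\Phi(\hat g^*)$ coordinatewise, with the same $\Phi$. Run the induction with $\hat Z^g,\hat g^*,\Phi$ in place of $Z^g,g^*,\psi$, and replace (4) by
$$u_i=\sum_bb_i^*Z^b+\sum_A\hat A\Big(\sum_jA_{ij}^*\Lambda_j-\widehat{A^\top}(\Lambda_i)\Big).$$
By (3) and (5),
$$\mathbb E[u_i\hat Z^{Ax}]=\sum_jA_{ij}^*\,\mathbb E[\Lambda_jZ^x]-\sum_ya_y\,\mathbb E[\Lambda_iZ^y],$$
which approximates $\hat g_i^*$. This completes the proof of Theorem 5.4. ∎

### B.5 Proof of Corollary 5.5

We first record a chain rule. Let $z(s)$ be a Lipschitz curve. On the set of $s$ where the sign pattern is $\pi$, the Lipschitz functions $\psi(z(s))$ and $\psi_\pi(z(s))$ agree. Their derivatives therefore agree almost everywhere on that set. Applying this to each line of the program gives
$$f(\theta')-f(\theta)=\int_0^1\nabla f\big(\theta+s(\theta'-\theta)\big)\cdot(\theta'-\theta)\,ds.\tag{6}$$

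Theorem 5.4 gives $\mathcal F|_{\mathcal S}\subset\operatorname{range}\Sigma|_{\mathcal S}$, since the range is closed. Also $\operatorname{range}\Sigma|_{\mathcal S}\subset\operatorname{range}\mathring{\mathcal K}|_{\mathcal S}$, since $\Sigma\preceq\mathring{\mathcal K}$.

Suppose $a\perp\mathcal F|_{\mathcal S}$. Then $\sum_\xi a_\xi f(\xi)$ vanishes for all weights. By (6) on coordinate lines and Fubini's theorem, $\sum_\xi a_\xi\nabla f(\xi)=0$ almost surely. So $a$ is a null vector of each finite-width NTK, and hence of $\mathring{\mathcal K}|_{\mathcal S}$. As $\mathcal F|_{\mathcal S}$ is a linear space, the three spaces are equal.

For the eigenvalue bound, let $a$ be a unit vector. Choose $h$ of norm at most $(PB)^C$ within $\frac13$ of the labeling $\operatorname{sign}(a)$. Then
$$\tfrac23\le\sum_\xi a_\xi h(\xi)\le\|h\|_{\mathcal H}\sqrt{a^\top\Sigma a}.\qquad∎$$

## C Tensor Programs at Finite Width

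From here on the program is a Netsor program. Merge its runs on the $D$ inputs into one program, and let $Q\ge PD/\sigma$ and $n\ge4Q$. We write $X\lesssim Y$ for $X\le(Q\log n)^CY$. An event is *likely* if its complement has probability $\lesssim1/n$.

**Gaussian representation.** Process the MatMuls in order. For each matrix $w$, keep an orthonormal list of directions. At the line $Wx$, add one unit vector $e$ to the list so that $x$ lies in its span. The direction $e$ is determined by the past and is orthogonal to the earlier directions for $w$. So $we$ is a standard Gaussian vector independent of the past.

Collect these vectors and the vector parameters as the columns of a matrix $\Gamma$. Its rows $\gamma_\alpha$ are iid standard Gaussians of dimension at most $Q$, and every G-var has the form
$$g_\alpha=\gamma_\alpha\cdot c_g.\tag{7}$$
The coefficient vectors $c_g$ are random. They satisfy $c_{Wx}\cdot c_{Wx'}=x\cdot x'/n$ and $|c_b|=1$, and all other inner products are zero. No continuity of the nonlinearities is needed for this.

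**Lemma C.1.** *For each input, $\mathbb E|\nabla f(\theta_0)|^2\le P^C$.*

*Proof.* Differentiate in an independent standard Gaussian direction $\dot\theta$. The rules $\dot g=\dot Wx+W\dot x$ and $\dot x=\psi'\cdot\dot g$ extend the program on this input to a Netsor program of depth at most $L$ with at most $4P$ vectors. Its nonlinearities are bounded by $P^C(1+|z|)^C$.

By (7), each product $g=Wx$ in this program satisfies $|g_\alpha|\le|\gamma_\alpha|\,|x|/\sqrt n$. Hölder's inequality and induction on depth then bound each fixed moment of each entry by a power of $P$. Finally,
$$\mathbb E|\nabla f|^2=\mathbb E(\dot\theta\cdot\nabla f)^2=\mathbb E\big(|x^{\rm out}|^2+|\dot x^{\rm out}|^2\big)/n.\qquad∎$$

**Lemma C.2.** *Let $z_\alpha=(g_\alpha)_g$ be the rows of the G-vars at initialization, let $Z=(Z^g)_g$, and put $a=2^{-L-1}$. It is likely that all entries of all vectors are $\lesssim1$. For a fixed $\varphi$ that is regular with constant $Q^C$ and exponent $C$, it is likely that*
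$$\Big|\frac1n\sum_\alpha\varphi(z_\alpha)-\mathbb E\varphi(Z)\Big|\lesssim n^{-a}.$$

*Proof.* It is likely that $\max_\alpha|\gamma_\alpha|\le\sqrt Q+\log n$. By (7) and induction on depth, all entries and all $|c_g|$ are then $\lesssim1$.

The array $c=(c_g)_g$ has at most $Q^2$ entries. So the arrays of size $\lesssim1$ have a $1/n$-net whose log-cardinality is $\lesssim1$. Truncate $\gamma_\alpha$ at the radius above and apply Hoeffding's inequality on the net. It follows that, on a likely event and uniformly in such $c$, the empirical mean of $\varphi((\gamma_\alpha\cdot c_g)_g)$ is within $\lesssim n^{-1/2}$ of its Gaussian mean. In particular this holds for the random array in (7).

The Gaussian mean depends only on the Gram matrix of $c$. For positive semidefinite matrices, $\|G^{1/2}-G'^{1/2}\|\le\|G-G'\|^{1/2}$. So this dependence is $\frac12$-Hölder, with constant $\lesssim1$.

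Let $e_\ell$ be the largest difference between $c_g\cdot c_{g'}$ and $\mathbb E[Z^gZ^{g'}]$ over G-vars of depth at most $\ell$. Applying the above to products of two nonlinearities gives
$$e_0=0,\qquad e_{\ell+1}\lesssim\sqrt{e_\ell}+n^{-1/2}.$$
Hence $e_L\lesssim n^{-2^{-L}}$. One more application, to $\varphi$, proves the lemma. ∎

**Lemma C.3.** *It is likely that, on all $D$ inputs and for all $|\theta-\theta_0|\le Q$,*
$$|\nabla f(\theta)-\nabla f(\theta_0)|\lesssim n^{-c}.$$

*Proof.* **Forward pass.** It is likely that $\|W\|\le3$ for every matrix at initialization. Within the ball, each $W$ changes by at most $Q/\sqrt n$ in operator norm. By induction on depth, every vector changes by $\lesssim1$ in Euclidean norm. Its entries therefore remain $\lesssim1$.

**Kinks that vanish in the limit.** Suppose $\kappa(Z)=0$ almost surely. Then $\kappa$ vanishes on the support of $Z$, which is the linear space $\{\mathbb E[uZ]:u\in\mathcal G\}$. By $G(L)$ from Section B.2, every row of G-vars of every network lies in this space. So $\kappa$ is zero on all rows, for all $\theta$.

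**Other kinks.** Now $\|\kappa(Z)\|_2\ge\sigma\ge1/Q$, and $\kappa$ has degree at most $q+1$. The inequality of Carbery and Wright (2001) states that
$$\mathbb P\big(|\kappa(Z)|\le t\|\kappa(Z)\|_2\big)\le Ct^{1/(q+1)}\qquad(t>0).$$
Put $\tau=n^{-a/2}$ and apply Lemma C.2 to $\varphi=\max(0,2\tau-|\kappa|)$. The fraction of rows with $|\kappa(z_\alpha)|\le\tau$ is then $\lesssim\tau^{1/(q+1)}+n^{-a}/\tau$. By the forward estimate, the number of rows on which $\kappa$ changes by at least $\tau$ is $\lesssim\tau^{-2}\le\sqrt n$.

Thus $\lesssim n^{1-c}$ rows change their sign pattern. On those rows, $\psi'$ changes by $\lesssim1$. On the others, we use regularity of $\nabla\psi_\pi$. So each vector of derivatives $\psi'$ changes by $\lesssim n^{1/2-c}$ in Euclidean norm.

**Backward pass.** Write $dy=\sqrt n\,\partial f/\partial y$. These vectors are obtained from $v$ by sums, by multiplication with matrices $W^\top$, and by coordinatewise multiplication with derivatives $\psi'$. At $\theta_0$, each $dy$ is a matrix of norm $\lesssim1$, independent of $v$, applied to $v$. So it is likely that all its entries are $\lesssim1$.

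Denote initial values by a subscript $0$. We have
$$\psi'\odot dx-\psi_0'\odot dx_0=\psi'\odot(dx-dx_0)+(\psi'-\psi_0')\odot dx_0,$$
and similarly for $W^\top dg$. Backward induction on depth shows that every $dy$ changes by $\lesssim n^{1/2-c}$ in Euclidean norm. The lemma now follows from
$$\nabla_vf=\frac{x^{\rm out}}{\sqrt n},\qquad\nabla_bf=\frac{db}{\sqrt n},\qquad\nabla_wf=\frac1n\sum_{g=Wx}dg\,x^\top.\qquad∎$$

**Remark C.4.** If $v$ starts at zero, then $|v|\le Q$ on the ball, so $|dy|\lesssim1$ for every $y$. Lemma C.3 then follows from the forward estimate alone, with $Q\ge PD$. The rest of the proof is unchanged.

## D Proof of Main Result

We prove Theorem 5.3 with error and failure probability $O(\epsilon)$. Rescaling $\epsilon$ gives the statement. In Setup 5.2, we let $P$ denote the polynomially larger constant for which the program, with any multipliers, satisfies Setup 5.1.

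**Choice of $T_0$.** By Theorem 5.4, there is an $h$ within $\epsilon$ of $f^*$ with $\|h\|_{\mathcal H}\le R$ for some $R$. Split $\mathcal X$ into $N$ classes on each of which $Z^{x^{\rm out}}$ varies by at most $\epsilon^2$ in $L^2$. Let $P_1\ge1$ be the bound $P^C$ of Lemma C.1, and set
$$T_0=\big(4(R^2+N+P_1)/\epsilon^2\big)^2.$$
This does not depend on the batches. In Setup 5.2, Section B.3 shows that $R$ and $N$, and hence $T_0$, are at most $(PB/\epsilon)^C$.

Fix $T\ge T_0$ and put $Q=PDT/\sigma$. Let $X$ be the $n\times D$ matrix whose columns are the initial vectors $x^{\rm out}(\xi)$. Let $\Sigma_n=X^\top X/n$, and restrict $\Sigma$ to the same inputs. Since $1/\epsilon$ and $R$ are at most $Q$, Lemmas C.2 and C.3 give the following for $n\ge Q^C$, with probability at least $1-\epsilon$:
$$\|\Sigma_n-\Sigma\|\le\frac{\epsilon^4}{2(1+R^2)},\qquad\sup_{|\theta-\theta_0|\le T}|\nabla f(\theta)-\nabla f(\theta_0)|\le\frac\epsilon T.\tag{8}$$
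The second bound holds on all $D$ inputs.

**A competitor near the initialization.** On these inputs, $h=\Sigma^{1/2}\beta$ for some $\beta$ with $|\beta|\le R$. Write $X/\sqrt n=O\Sigma_n^{1/2}$, where $O$ has orthonormal columns. Pick one of the $D$ inputs from each class that contains any, and let $\Pi$ project onto the span of their columns in $X$.

Obtain $\theta^\sharp$ from $\theta_0$ by replacing $v$ with $(I-\Pi)v+O\beta$. Its vector of outputs is
$$f(\theta^\sharp)=\Sigma_n^{1/2}\beta+X^\top(I-\Pi)v/\sqrt n.$$
By (8), the first term is within $\epsilon$ of $h$.

Condition on hidden weights satisfying the first bound in (8). Each entry of the second term is then a centered Gaussian. Its variance is at most $|x^{\rm out}(\xi)-x^{\rm out}(\xi')|^2/n\le2\epsilon^4$, where $\xi'$ represents the class of $\xi$. Also, $\mathbb E|\Pi v|^2\le N$.

Let $\operatorname{Avg}$ denote the average over steps and over the inputs in each batch. By Markov's inequality and Lemma C.1, with probability $1-O(\epsilon)$,
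$$\operatorname{Avg}|f(\theta^\sharp)-f^*|\le3\epsilon,\qquad|\theta^\sharp-\theta_0|^2\le2R^2+\frac{2N}\epsilon,\qquad\operatorname{Avg}|\nabla f(\theta_0)|^2\le\frac{P_1}\epsilon.\tag{9}$$

**The trajectory.** Assume (8) and (9). Write $\theta_{t+1}=\theta_t-T^{-1/2}G_t$. Here $G_t$ is the batch average of $\chi\nabla f(\theta_t)$, where $\chi\in[-1,1]$ is the loss derivative on the example.

As long as the iterates lie in the ball of (8), their total path length is at most $\sqrt T(\sqrt{P_1/\epsilon}+1)\le T$. So they never leave the ball, which also contains $\theta^\sharp$. Moreover, $\frac1T\sum_t|G_t|^2\le2P_1/\epsilon+2$.

By (6) and (8), on every input,
$$\big|f(\theta_t)-f(\theta^\sharp)-\nabla f(\theta_t)\cdot(\theta_t-\theta^\sharp)\big|\le4\epsilon.$$
Convexity of the losses therefore gives
$$\mathcal L_t(f_t)-\mathcal L_t(f(\theta^\sharp))\le G_t\cdot(\theta_t-\theta^\sharp)+4\epsilon.$$
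Expanding $|\theta_{t+1}-\theta^\sharp|^2$ and summing over $t$ yields
$$\frac1T\sum_{t<T}G_t\cdot(\theta_t-\theta^\sharp)\le\frac{|\theta_0-\theta^\sharp|^2+\frac1T\sum_t|G_t|^2}{2\sqrt T}\le\epsilon,$$
where the last step uses (9) and $T\ge T_0$. Finally, the losses are 1-Lipschitz, so the first bound in (9) gives
$$\frac1T\sum_{t<T}\mathcal L_t(f_t)\le\frac1T\sum_{t<T}\mathcal L_t(f^*)+8\epsilon.\qquad∎$$
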